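# Necessary and sufficient conditions for valid MMRM-based testing under nonmonotone missing-not-at-random mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Maruo et al. (2026) showed that treatment contrasts from the mixed model for repeated measures (MMRM) converge to zero under the global null hypothesis if missingness is monotone and observation probabilities are proportional between groups, even when outcomes are missing not at random. We extend their theorem to arbitrary missingness patterns and baseline adjustment, and from the limit of the estimator to the size of the test. First, we give a matrix proportionality condition that is sufficient for convergence to zero and, under positivity, necessary. Second, under joint proportional observation, we show that the usual model-based test has asymptotically exact size when the pattern frequencies satisfy a stagewise balance condition, which always holds for monotone data. Under a support condition, every unbalanced set of pattern frequencies admits a proportional mechanism for which the type I error rate at the final visit tends to one. Third, we construct an estimator that equals the MMRM estimator on monotone data and yields an asymptotically exact test without balance. At the normal working model, this test attains the largest local power available to a valid test.

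## 1 Introduction

Participants in longitudinal clinical trials leave incomplete records in two ways. Some withdraw permanently, and others miss a visit and later return. Both events may be related to the outcome that would have been measured. The mixed model for repeated measures (MMRM) accepts either kind of record, but its likelihood justification assumes that data are missing at random (MAR) (Little and Rubin, 2002). When data are missing not at random (MNAR), the estimated group means are generally biased.

A test of no treatment effect can remain valid if these biases cancel. Maruo et al. (2026) proved that they cancel under the global null hypothesis, monotone missingness, and a proportional observation condition. Their theorem concerns the probability limit of the estimator in a model without covariates. For standard errors they refer to the robust variance estimator of Ishii et al. (2024), while their simulations use model-based inference. They leave open both nonmonotone missingness and the characterization of other mechanisms that permit valid testing.

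Related work does not answer these questions. Wang and Du (2021) established robustness of the MMRM estimator for general patterns, assuming that data are missing completely at random with the same pattern distribution in every group. Zhang et al. (2025) developed two-sample tests that allow MNAR missingness when the groups have equal distributions within each pattern, a property that differential dropout can destroy. Correct centering also does not guarantee correct size. Model-based standard errors can be asymptotically wrong even under MAR (Kenward and Molenberghs, 1998), and Tang (2026) reported the resulting type I error inflation for the MMRM method.

In this study, we determine when the conclusion of Maruo et al. holds for general patterns (Theorem 1). We then determine when proportional observation guarantees the size of the usual test (Theorem 2). Because the guarantee can fail for nonmonotone data, we also give a modified test and prove its validity and local optimality (Theorem 3).

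Several of our tools are classical. The decomposition into successive regressions goes back to Anderson (1957) and underlies the proof of Maruo et al. Andersson and Perlman (1991) used lattices of missingness patterns to study normal likelihoods. The modified test follows Wei and Lachin (1984) and Wei and Johnson (1985) in combining available-case comparisons. The converse in Theorem 1 is a matrix analogue of the equality problem for weighted means (Bajraktarević, 1958).

## 2 Validity under proportional observation conditions

### 2.1 General setting and observation conditions

Write $[t]=\{1,\ldots,t\}$. A subject has a group label $G\in[K]$, baseline covariates $X\in\mathbb R^d$, outcomes $Y\in\mathbb R^T$, and a set $S\subseteq[T]$ of observed visits, called the pattern. We allow $d=0$ and $S=\emptyset$. The data are $n$ independent copies of $(G,X,S,Y_S)$. Let $\Pr_g$ and $\mathrm E_g$ denote probability and expectation given $G=g$, and put

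$$
\pi_g=\Pr(G=g),\qquad p_g(A)=\Pr\nolimits_g(S=A),\qquad q_g(A)=\Pr\nolimits_g(A\subseteq S).
$$

Throughout, $\pi_g>0$, $p_g([T])>0$, and $\mathrm E\{(1+\|X\|)(\|X\|+\|Y\|)\}<\infty$. The covariance matrix of $X$ among the complete cases of each group is assumed nonsingular. For inference we also use the following condition.

**(M)** The vector $(X,Y)$ has finite second moments, and its covariance matrix among the complete cases of each group is nonsingular.

The working model, which need not be correct, is

$$
Y\mid G=g,X\sim N(\mu^{(g)}+\Gamma X,\Sigma).
$$

For a positive-definite matrix $\Omega$, let $\Omega_A$ be its principal submatrix on $A$. Let $C_A(\Omega)$ be $\Omega_A^{-1}$ padded with zeros to size $T\times T$. The estimators $\hat\mu^{(g)}(\Omega)$ and $\hat\Gamma(\Omega)$ minimize

$$
\sum_{i=1}^n(Y_i-\mu^{(G_i)}-\Gamma X_i)^\top C_{S_i}(\Omega)(Y_i-\mu^{(G_i)}-\Gamma X_i).
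$$

The MMRM method evaluates them at a covariance estimator $\hat\Sigma$.

The global null hypothesis $H_0$ states that $(X,Y)$ has the same distribution in all groups. Observation of a set $A\subseteq[T]$ is *proportional* if there are constants $c_{g,A}>0$ such that

$$
\Pr\nolimits_g(A\subseteq S\mid X=x,Y=y)=c_{g,A}\Pr\nolimits_1(A\subseteq S\mid X=x,Y=y)\quad\text{for all }g,x,y. \tag{1}
$$

The condition of Maruo et al. is (1) for single visits, and we call it the *visitwise* condition. The *joint* condition requires (1) for every $A$. The two coincide under monotone missingness, because $A\subseteq S$ is then equivalent to $\max A\in S$.

The joint condition holds whenever

$$
S=S'\cap S'', \tag{2}
$$

where the distribution of $S'$ given $(X,Y)$ is common to the groups, and $S''$ is independent of $(X,Y,S')$ given $G$. This is the clinical motivation given by Maruo et al.: a common outcome-dependent process acts together with group-specific losses unrelated to the outcome.

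### 2.2 Main results for arbitrary missingness patterns

Define $J_g(x,y;\Omega)=\mathrm E_g\{C_S(\Omega)\mid X=x,Y=y\}$. We say that *matrix proportionality* holds at $\Omega$ if there are constant matrices $L_g$ such that

$$
J_g(x,y;\Omega)=L_gJ_1(x,y;\Omega)\quad\text{for all }g,x,y. \tag{3}
$$

**Theorem 1.**

(a) *Suppose that $H_0$ holds, that $\hat\Sigma\xrightarrow{p}\Sigma^*$ with $\Sigma^*$ positive definite, and that (3) holds at $\Sigma^*$. Then $\hat\mu^{(g)}(\hat\Sigma)-\hat\mu^{(g')}(\hat\Sigma)\xrightarrow{p}0$ for all $g,g'$.*

(b) *Conversely, let $d=0$. Fix $\Omega$ and an observation mechanism with $\inf_y\Pr_g(S=[T]\mid Y=y)>0$ for every $g$. If $\hat\mu^{(g)}(\Omega)-\hat\mu^{(1)}(\Omega)\xrightarrow{p}0$ for all $g$ and every common two-point distribution of $Y$, then (3) holds at $\Omega$.*

Under monotone missingness, (3) is equivalent to the visitwise condition (Lemma 5). Part (a) therefore contains Theorem 1 of Maruo et al., with the same moment assumption when $d=0$. Part (b) shows that, under positivity, their condition is also necessary if the conclusion is to hold for every outcome distribution.

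Condition (3) involves unobserved outcomes. Under the joint condition, it can be deduced from a property of the pattern frequencies alone.

**Definition.** The pattern distributions $p_1,\ldots,p_K$ are *stagewise balanced* if $[T]$ can be partitioned into nonempty stages $D_1,\ldots,D_m$ such that, for every $k$:

1. almost surely, $S\cap D_k\ne\emptyset$ implies $D_1\cup\cdots\cup D_{k-1}\subseteq S$;
2. the distribution of $S\cap D_k$ given $S\cap D_k\neq\emptyset$ and $G=g$ does not depend on $g$.

Monotone patterns are balanced, with one visit per stage. Arbitrary patterns with $p_1=\cdots=p_K$ are balanced, with a single stage.

Let $\hat\mu$ stack the estimated group means. Its model-based covariance estimator $\hat V$ is the corresponding block of the inverse generalized least squares information matrix. A *contrast matrix* is an $r\times KT$ matrix $R$ of rank $r$ with $R(\mathbf 1_K\otimes I_T)=0$. The maximum likelihood (ML) and restricted maximum likelihood (REML) estimators are global maximizers over unstructured covariance matrices.

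**Theorem 2.**

(a) *Suppose that $H_0$, the joint condition, and stagewise balance hold. Then (3) holds at every $\Omega$. If also (M) holds and $\hat\Sigma$ is the ML or REML estimator and has a positive-definite probability limit, then every contrast matrix satisfies*

$$
(R\hat\mu)^\top(R\hat VR^\top)^{-1}R\hat\mu\xrightarrow{d}\chi^2_r .
$$

*Under monotone missingness, the existence of this probability limit follows from (M).*

(b) *Let $p_1,\ldots,p_K$ have a common support that is closed under intersection and contains $[T-1]$ and $[T]$. Suppose that they are not stagewise balanced. Then there is a group $g$ with the following property. For almost every positive-definite $\Sigma_0$, there is a distribution satisfying $H_0$, (M), and (2), with $Y\sim N(0,\Sigma_0)$ and the given pattern distributions, under which the two-sided ML and REML Wald tests of $\mu_T^{(g)}=\mu_T^{(1)}$ reject with probability tending to one.*

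Part (a) requires neither normality, equal allocation, nor a robust variance estimator. Both parts are unaffected by a small-sample correction that changes $\hat V$ by $o_p(n^{-1})$ and uses degrees of freedom tending to infinity.

If all $2^T$ patterns are possible, only a single stage is available. Balance then means that the groups have the same pattern distribution among subjects with at least one observed visit. By part (b), any difference between these distributions removes the guarantee.

The proofs of Theorems 1 and 2 are given in Appendices A and B.

### 2.3 A modified test for unbalanced patterns

We now compare two groups at the final visit. Let $\mathcal A$ be a family of patterns, each having positive probability in at least one group, and at least one containing visit $T$. Under the joint condition, $\mathcal A$ can be the set of patterns seen in the sample, which equals the set of possible patterns with probability tending to one.

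Put $\tilde Y_i=Y_i-\hat\Gamma(\hat\Sigma)X_i$. Let $n_g(A)$ be the number of subjects in group $g$ with $A\subseteq S_i$, and let $\bar Y_A^{(g)}$ be their average of $\tilde Y_i$. Call $h=(h_A)_{A\in\mathcal A}$ *feasible* if each $h_A\in\mathbb R^T$ vanishes outside $A$ and $\sum_Ah_A=e_T$, the last standard basis vector. Let $\hat h$ be the feasible minimizer of

$$
\sum_{g=1}^2\sum_{A,B\in\mathcal A}\frac{n_g(A\cup B)}{n_g(A)n_g(B)}\,h_A^\top\hat\Sigma h_B. \tag{4}
$$

Define

$$
\tilde\Delta=\sum_{A\in\mathcal A}\hat h_A^\top(\bar Y_A^{(2)}-\bar Y_A^{(1)}),\qquad
\hat v=\sum_{i=1}^n\Bigg\{\sum_{A\in\mathcal A,\,A\subseteq S_i}\frac{\hat h_A^\top(\tilde Y_i-\bar Y_A^{(G_i)})}{n_{G_i}(A)}\Bigg\}^2 .
$$

Only observed coordinates enter these formulas, and $\hat h$ is found by solving one linear system.

To discuss power, let $P_0$ be a distribution under which the working model is correct, $\mu^{(1)}=\mu^{(2)}$, and $(G,S)$ is independent of $(X,Y)$. The pattern distributions may differ between groups. Let $P_{n,\delta}$ be obtained by adding $\delta/\sqrt n$ to the outcomes in group 2. A *local null sequence* is a sequence of full-data distributions $P_n'$ with the following properties:

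- The distribution of $(G,S)$ is the same as under $P_0$.
- For some $\delta_n$ with last coordinate zero, $H_0$ and (1) for all $A\in\mathcal A$ hold with $Y-1(G=2)\delta_n$ in place of $Y$.
- The product $(P_n')^n$ is contiguous to $P_0^n$, and the fourth moments of $Y-\Gamma X$ are bounded, where $\Gamma$ is the slope under $P_0$.

These sequences allow MNAR missingness and treatment shifts at earlier visits, but no shift at the final visit. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}$ its $(1-\alpha)$-quantile.

**Theorem 3.** *Let $K=2$.*

(a) *If the sample is monotone and $\mathcal A$ is its set of patterns, then $\tilde\Delta=\hat\mu_T^{(2)}(\hat\Sigma)-\hat\mu_T^{(1)}(\hat\Sigma)$.*

(b) *Suppose that $H_0$ and (M) hold, $Y$ has a density given $X$, and $\hat\Sigma$ has a positive-definite probability limit. If (1) holds for all $A\in\mathcal A$, then $\tilde\Delta=O_p(n^{-1/2})$ and $\tilde\Delta/\sqrt{\hat v}\xrightarrow{d}N(0,1)$, whatever the pattern distributions.*

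(c) *Suppose that $p_1$ and $p_2$ have a common support that is closed under intersection and whose smallest member belongs to $\mathcal A$. Let $\hat\Sigma$ be the ML or REML estimator, and let $v$ be the limit of $n\hat v$ under $P_0$. The test that rejects when $\tilde\Delta>z_{1-\alpha}\sqrt{\hat v}$ has limiting size $\alpha$ along every local null sequence, and its limiting power under $P_{n,\delta}$ is*

$$
\Phi(\delta_T/\sqrt v-z_{1-\alpha}).
$$

*No test with limiting size at most $\alpha$ along all local null sequences has greater limiting power at any $\delta$ with $\delta_T>0$.*

(d) *In the setting of (c), if $\mathcal A$ is the whole support and stagewise balance holds, then $v$ equals the asymptotic variance of the MMRM contrast under $P_0$.*

Part (c) also explains the role of the joint condition. Suppose that all patterns are possible and only the visitwise condition is assumed, so that $\mathcal A$ consists of $\emptyset$ and the single visits. The only feasible $h$ then gives the adjusted available-case comparison at visit $T$. Hence no valid test can gain local power from the earlier outcomes.

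The proof of Theorem 3 is given in Appendix C.

### 2.4 Intuition and examples

An MMRM mean is a linear combination of averages over the sets of subjects with $A\subseteq S$. Proportional observation makes the selection bias of each average equal across groups. The biases cancel if the groups also attach equal weights to these averages. For monotone data, the weights do not depend on the pattern frequencies. For nonmonotone data they generally do, and the modified estimator corrects this by using common weights.

**Example 1: Balanced nonmonotone missingness with differential dropout.**

Let $T=3$, and suppose that subjects who miss visit 1 never return. Visits 2 and 3 may be missed in any outcome-dependent way common to the groups. Treatment may cause additional outcome-independent withdrawal before visit 1 or between visits 1 and 2. The patterns are balanced with stages $\{1\}$ and $\{2,3\}$, so Theorem 2(a) applies.

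**Example 2: An intermittent absence followed by differential dropout.**

Let $T=K=2$, $d=0$, and $\mathrm EY=0$. Visit 1 is observed through a common outcome-dependent process, with probability $a$, and we write $\nu=\mathrm E(Y\mid 1\in S)$. Visit 2 is always observed in group 1. In group 2 it is observed with probability $c$, independently of everything else. This mechanism has the form (2).

Take a working covariance matrix with unit variances and correlation $\rho$. In group 1, the estimated mean at visit 2 is the sample mean and tends to zero. In group 2,

$$
C^{(2)}:=\mathrm E_2C_S=\operatorname{diag}(a,c)+ac(\Omega^{-1}-I_2),\qquad \mathrm E_2(C_SY)=(C^{(2)}-c\,e_2e_2^\top)\nu .
$$

Inverting $C^{(2)}$ gives

$$
\hat\mu_2^{(2)}(\Omega)-\hat\mu_2^{(1)}(\Omega)\xrightarrow{p}\frac{a(1-c)\rho^2}{1-(1-a)(1-c)\rho^2}\,\nu_2 .
$$

For $a=c=\rho=0.8$, the limit is approximately $0.105\,\nu_2$. Thus monotonicity cannot simply be deleted from the theorem of Maruo et al.

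## 3 Relation to earlier simulation studies

We report no new simulations, but Theorem 2 classifies the 120 synthetic conditions examined by Maruo et al. All have the form (2). In 96 of them, either the mechanism is the same in both groups or missingness is monotone, so stagewise balance holds.

The remaining 24 conditions combine intermittent missingness with treatment-specific dropout ($p_d=0.4$ and $p_a=0.2$ in their notation), and they are unbalanced. In their Tables S1 and S2, 22 of these 24 standardized biases are negative, and the mean of the 24 is $-0.0009$. This is consistent with a small systematic bias of the kind in Example 2. It had no material effect on test size at the sample sizes examined. Theorem 2(b) concerns the absence of an asymptotic guarantee and does not imply a large error in a particular trial.

## 4 Discussion

Under monotone missingness, the proportional observation condition gives more than correct centering. It makes the ordinary baseline-adjusted MMRM test asymptotically exact, because the likelihood equation for an unstructured covariance matrix forces the model-based and robust variances of group contrasts to agree in the limit. Under nonmonotone missingness, the corresponding guarantee depends on stagewise balance, which can be examined from the observed pattern frequencies. The modified test removes the need for balance.

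The results have limitations. First, they assume simple randomization and visit-specific covariate slopes. Second, for nonmonotone data Theorem 2(a) retains the assumption of Maruo et al. that $\hat\Sigma$ converges. By Lemma 6, this holds whenever the limiting likelihood has a unique maximizer. Third, the converses use positivity and support conditions, and optimality is established only near the normal working model. Finally, we do not claim that the modified estimator is consistent under general nonmonotone MAR mechanisms. Estimation of a nonzero treatment effect under MNAR missingness still requires further assumptions and sensitivity analyses.

## References

Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *Journal of the American Statistical Association* 52, 200–203.

Andersson, S. A. and Perlman, M. D. (1991). Lattice-ordered conditional independence models for missing data. *Statistics & Probability Letters* 12, 465–486.

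Bajraktarević, M. (1958). Sur une équation fonctionnelle aux valeurs moyennes. *Glasnik Matematičko-Fizički i Astronomski* 13, 243–248.

Ishii et al. (2024). As cited in Maruo et al. (2026).

Kenward, M. G. and Molenberghs, G. (1998). Likelihood based frequentist inference when data are missing at random. *Statistical Science* 13, 236–247.

Little, R. J. A. and Rubin, D. B. (2002). *Statistical Analysis with Missing Data*, 2nd edition. Wiley.

Maruo, K., Ishii, R., Yamaguchi, Y., Hanada, K., Isogawa, N. and Gosho, M. (2026). Validity of MMRM-based hypothesis testing under missing-not-at-random mechanisms. arXiv:2609.22686.

Tang, Y. (2026). Variance for estimation and prediction in linear mixed effects models under MAR. arXiv:2607.24564.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, B. and Du, Y. (2021). Improving the mixed model for repeated measures to robustly increase precision in randomized trials. arXiv:2110.09645.

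Wei, L. J. and Johnson, W. E. (1985). Combining dependent tests with incomplete repeated measurements. *Biometrika* 72, 359–364.

Wei, L. J. and Lachin, J. M. (1984). Two-sample asymptotically distribution-free tests for incomplete multivariate observations. *Journal of the American Statistical Association* 79, 653–661.

Zhang, K., Liang, M., Maile, R. and Zhou, D. (2025). Two-sample testing with block-wise missingness in multi-source data. arXiv:2508.17411.

## Appendix A: Proof of Theorem 1

Let $Z$ consist of the $K$ group indicators followed by $X$, and let $\Theta=(\mu^{(1)},\ldots,\mu^{(K)},\Gamma)$. Put

$$
C^{(g)}(\Omega)=\mathrm E_gC_S(\Omega),\qquad \mathcal I(\Omega)=\mathrm E\{ZZ^\top\otimes C_S(\Omega)\}.
$$

The complete cases make both matrices positive definite. We omit the argument $\Omega$ when it is clear.

**Proposition 4.** *The equation $\mathrm E\{C_S(\Omega)(Y-\Theta Z)Z^\top\}=0$ has a unique solution $\Theta_\Omega$, which is continuous in $\Omega$. Moreover, $\hat\Theta(\Omega)\xrightarrow{p}\Theta_\Omega$ uniformly on compact sets of positive-definite matrices.*

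*Proof.* The equation is linear in $\operatorname{vec}\Theta$, with coefficient matrix $\mathcal I(\Omega)$. Its solution is jointly continuous in $\Omega$ and the finitely many expectations of $1(S=A)ZZ^\top$ and $1(S=A)YZ^\top$. The estimator is the same function of the sample averages, so the law of large numbers applies. ∎

**Proof of part (a).** Suppose that $H_0$ holds and (3) holds at $\Omega$. Conditioning on $(X,Y)$ gives

$$
\mathrm E_g\{C_SF(X,Y)\}=L_g\mathrm E_1\{C_SF(X,Y)\} \tag{A.1}
$$

for every integrable matrix function $F$ with $T$ rows. By the argument of Proposition 4 applied to group 1, there is a unique pair $(\mu_\Omega,\Gamma_\Omega)$ for which

$$
\xi(\Omega)=C_S(\Omega)(Y-\mu_\Omega-\Gamma_\Omega X)
$$

satisfies $\mathrm E_1\{\xi(\Omega)(1,X^\top)\}=0$. By (A.1),

$$
\mathrm E_g\{\xi(\Omega)(1,X^\top)\}=0\quad\text{for every }g. \tag{A.2}
$$

Hence $\Theta_\Omega=(\mu_\Omega,\ldots,\mu_\Omega,\Gamma_\Omega)$. Taking $\Omega=\Sigma^*$ and using Proposition 4 proves (a).

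**Proof of part (b).** Write $J_g(y)$ for $J_g(y;\Omega)$. These matrices are bounded, and $J_g(y)\succeq\kappa I_T$ for some $\kappa>0$. If $Y$ equals $y$ with probability $s$ and $z$ otherwise, the limit of $\hat\mu^{(g)}(\Omega)$ is

$$
z+s\{(1-s)J_g(z)+sJ_g(y)\}^{-1}J_g(y)(y-z).
$$

Equate the limits for groups $g$ and 1, divide by $s$, and let $s\downarrow0$. With $L(z)=J_g(z)J_1(z)^{-1}$, this gives

$$
J_g(y)(y-z)=L(z)J_1(y)(y-z)\quad\text{for all }y,z.
$$

Subtracting the identities for $z$ and $z'$ yields

$$
\{L(z)-L(z')\}J_1(y)y=J_g(y)(z'-z)+L(z)J_1(y)z-L(z')J_1(y)z'.
$$

The right side is bounded in $y$. Let $u^\top$ be a row of $L(z)-L(z')$, and take $y=tu$ with $t\to\infty$. The corresponding entry on the left is at least $t\kappa\|u\|^2$, so $u=0$. Thus $L(z)$ is constant, which is (3). ∎

## Appendix B: Proof of Theorem 2

### B.1 Preliminary lemmas

Given stages $D_1,\ldots,D_m$, put $B_k=D_1\cup\cdots\cup D_k$ and $B_0=\emptyset$. Define matrices $U_k$ by

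$$
U_k^\top y=y_{D_k}-\Omega_{D_k,B_{k-1}}\Omega_{B_{k-1}}^{-1}y_{B_{k-1}},
$$

with $U_1^\top y=y_{D_1}$. The matrix $U=(U_1,\ldots,U_m)$ is invertible. Let $\Lambda_k=U_k^\top\Omega U_k$. Let $H_k$ be the inverse of $(\Lambda_k)_{S\cap D_k}$, padded with zeros to size $|D_k|\times|D_k|$. Thus $H_k$ depends on $S$ only through $S\cap D_k$, and it vanishes when this set is empty.

**Lemma 5.** *If the first property in the definition of balance holds, then*

$$
C_S(\Omega)=U\operatorname{diag}(H_1,\ldots,H_m)U^\top. \tag{B.1}
$$

*In particular, under monotone missingness, (3) is equivalent to the visitwise condition.*

*Proof.* The identity is trivial for $S=\emptyset$. Otherwise $B_{j-1}\subsetneq S\subseteq B_j$ for some $j$. The vectors $U_1^\top y,\ldots,U_{j-1}^\top y,(U_j^\top y)_{S\cap D_j}$ form an invertible linear transformation of $y_S$. They are mutually uncorrelated when $y$ has covariance $\Omega$. The quadratic form $y_S^\top\Omega_S^{-1}y_S$ therefore equals $\sum_k y^\top U_kH_kU_k^\top y$, which is (B.1).

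For monotone missingness, take $D_t=\{t\}$. Then $U^{-1}J_gU^{-\top}$ is diagonal, with entries $\Pr_g(t\in S\mid X,Y)/\Lambda_t$. Condition (3) holds exactly when these entries are constant multiples of those for group 1. ∎

For a distribution $P$ of $(Z,Y,S)$, define

$$
\ell_P(\Omega)=\min_\Theta \mathrm E_P\{\log\det\Omega_S+(Y-\Theta Z)^\top C_S(\Omega)(Y-\Theta Z)\},
$$

and let $\mathcal I_P$ be the corresponding version of $\mathcal I$. If $\mathbb P$ is the empirical distribution, the ML estimator minimizes $\ell_{\mathbb P}$, and the REML estimator minimizes $\ell_{\mathbb P}+n^{-1}\log\det\mathcal I_{\mathbb P}$.

**Lemma 6.** *Let $P$ satisfy (M). Suppose that, for every $A$, the second moments of $1(S=A)(Z,Y)$ under $P_j$ converge to those under $P$, and let $0\le\epsilon_j\to0$. For large $j$, minimizers of $\ell_{P_j}+\epsilon_j\log\det\mathcal I_{P_j}$ exist and lie in a fixed compact set of positive-definite matrices. All their limit points minimize $\ell_P$. Under monotone missingness, $\ell_P$ has a unique minimizer.*

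*Proof.* Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Omega$, and write $\log^+x=\max(\log x,0)$. Under $P$, the matrix $\mathrm E\{1(S=[T])(Z^\top,Y^\top)^\top(Z^\top,Y^\top)\}$ is positive definite. Hence there is $\kappa>0$ such that, for all large $j$ and all $\Omega$:

- the complete cases contribute at least $\kappa/\lambda_-$ to the quadratic term;
- the expectation of $\log\det\Omega_S$ is at least $2\kappa\log^+\lambda_+-T\log^+(1/\lambda_-)$;
- $\mathcal I_{P_j}(\Omega)\succeq\kappa\lambda_+^{-1}I$.

For large $j$, the criterion is therefore at least

$$
\kappa\log^+\lambda_++\kappa/\lambda_--T\log^+(1/\lambda_-)-1.
$$

This bound diverges as $\lambda_+\to\infty$ or $\lambda_-\to0$. The criteria are continuous and converge to $\ell_P$ uniformly on compact sets, which proves the first two assertions.

Under monotone missingness, $(\Theta,\Omega)$ corresponds bijectively to the coefficients and residual variances of the regressions of $Y_t$ on $(Z,Y_1,\ldots,Y_{t-1})$. The criterion separates into one normal regression criterion for each $t$, computed on $\{t\in S\}$. Each has a unique minimizer by (M). ∎

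Applied to empirical distributions, Lemma 6 proves the last sentence of Theorem 2(a).

### B.2 Proof of part (a)

*Step 1: Proportionality within stages.* Put

$$
\lambda_{g,k}=\Pr\nolimits_g(S\cap D_k\neq\emptyset)/\Pr\nolimits_1(S\cap D_k\ne\emptyset)>0.
$$

Let $D\subseteq D_k$ be nonempty. Integrating (1) under $H_0$ gives $c_{g,D}=q_g(D)/q_1(D)$, and balance makes this ratio equal to $\lambda_{g,k}$. By inclusion–exclusion,

$$
1(S\cap D_k=D)=\sum_{D\subseteq D'\subseteq D_k}(-1)^{|D'\setminus D|}1(D'\subseteq S). \tag{B.2}
$$

Consequently,

$$
\Pr\nolimits_g(S\cap D_k=D\mid X=x,Y=y)=\lambda_{g,k}\Pr\nolimits_1(S\cap D_k=D\mid X=x,Y=y). \tag{B.3}
$$

Together with (B.1), this proves (3) with $L_g=U\operatorname{diag}(\lambda_{g,1}I,\ldots,\lambda_{g,m}I)U^{-1}$. In particular, (A.1) and (A.2) hold at every $\Omega$.

*Step 2: Expansion of the contrasts.* Let $\Sigma^*$ be the limit of $\hat\Sigma$, and let $\mathbb P_g$ denote the sample average in group $g$. The normal equation for $\mu^{(g)}$, evaluated at $\Omega=\hat\Sigma$, gives

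$$
\hat\mu^{(g)}=\mu_{\hat\Sigma}+(\mathbb P_gC_S)^{-1}\mathbb P_g\xi(\hat\Sigma)-\hat N_g\operatorname{vec}(\hat\Gamma-\Gamma_{\hat\Sigma}),
$$

where $\hat N_g=(\mathbb P_gC_S)^{-1}\mathbb P_g(X^\top\otimes C_S)$. By (A.1), the population version $N(\Omega)=(C^{(g)})^{-1}\mathrm E_g(X^\top\otimes C_S)$ does not depend on $g$.

Let $W$ collect the vectors $1(S=A)(1,X^\top,Y^\top)$ over all $A$. Each of $C_S$, $X^\top\otimes C_S$, and $\xi(\Omega)$ is linear in $W$, with coefficients continuous in $\Omega$. Also, $\mathbb P_gW-\mathrm E_gW=O_p(n^{-1/2})$. Since (A.2) holds at every $\Omega$, it follows that

$$
\mathbb P_g\xi(\hat\Sigma)=\mathbb P_g\xi(\Sigma^*)+o_p(n^{-1/2}),\qquad \hat N_g=N(\hat\Sigma)+O_p(n^{-1/2}).
$$

Proposition 4 gives $\hat\Gamma-\Gamma_{\hat\Sigma}=o_p(1)$. Hence there is a random vector $\hat m$, common to the groups, such that

$$
\hat\mu^{(g)}=\hat m+\{C^{(g)}(\Sigma^*)\}^{-1}\mathbb P_g\xi(\Sigma^*)+o_p(n^{-1/2}). \tag{B.4}
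$$

*Step 3: The variance identity.* Let $\hat\varepsilon$ denote the fitted residual. The gradient of $\ell_{\mathbb P}$ at $\hat\Sigma$ is $\mathbb P(C_S-C_S\hat\varepsilon\hat\varepsilon^\top C_S)$, and the gradient of the REML term is $O_p(n^{-1})$. The total gradient vanishes at $\hat\Sigma$. Passing to the limit, and evaluating everything from now on at $\Sigma^*$, we obtain

$$
\sum_g\pi_g\mathrm E_g(\xi\xi^\top-C_S)=0. \tag{B.5}
$$

Write $\varepsilon=Y-\mu_{\Sigma^*}-\Gamma_{\Sigma^*}X$. For $j\le k$, block $(j,k)$ of $U^{-1}(\xi\xi^\top-C_S)U^{-\top}$ is

$$
F_{jk}=H_jU_j^\top\varepsilon\varepsilon^\top U_kH_k-1(j=k)H_k.
$$

If $j<k$ and $S\cap D_k\ne\emptyset$, then $H_j=\Lambda_j^{-1}$. Thus $F_{jk}$ is a function of $(X,Y,S\cap D_k)$ that vanishes when $S\cap D_k=\emptyset$. By $H_0$ and (B.3), $\mathrm E_gF_{jk}=\lambda_{g,k}\mathrm E_1F_{jk}$. Since $\sum_g\pi_g\lambda_{g,k}>0$, equation (B.5) forces all these expectations to vanish. By symmetry the same holds for $j>k$, so

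$$
\mathrm E_g(\xi\xi^\top)=C^{(g)}\quad\text{for every }g. \tag{B.6}
$$

*Step 4: The Wald statistic.* The block of $\mathcal I$ for the group means is $\mathcal I_{\mu\mu}=\operatorname{diag}(\pi_gC^{(g)})$. Equations (B.4) and (B.6) and the central limit theorem give

$$
\sqrt n\,R\hat\mu\xrightarrow{d}N(0,R\mathcal I_{\mu\mu}^{-1}R^\top).
$$

Moreover, $\mathcal I_{\mu\mu}^{-1}\mathcal I_{\mu\Gamma}=\mathbf 1_K\otimes N$, which $R$ annihilates. The block inversion formula therefore gives $nR\hat VR^\top\xrightarrow{p}R\mathcal I_{\mu\mu}^{-1}R^\top$. This limit is positive definite, and Slutsky's lemma proves (a). ∎

### B.3 Proof of part (b)

Let $\mathcal S$ be the common support. For nonempty $V\subseteq[T]$, let its *closure* $\overline V$ be the smallest member of $\mathcal S$ containing $V$. The events $V\subseteq S$ and $\overline V\subseteq S$ coincide. Define symmetric matrices $M_A(\Omega)$, $A\in\mathcal S$, recursively by

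$$
C_A=\sum_{B\in\mathcal S,\,B\subseteq A}M_B.
$$

Then $M_A$ vanishes outside $A\times A$, and $C^{(g)}=\sum_Aq_g(A)M_A$. Put

$$
b_g=(C^{(g)})^{-1}e_T,\qquad w_A^{(g)}(\Omega)=q_g(A)M_Ab_g .
$$

These weights satisfy $\sum_Aw_A^{(g)}=e_T$ and

$$
e_T^\top(C^{(g)})^{-1}\mathrm E_g(C_SY)=\sum_{A\in\mathcal S}(w_A^{(g)})^\top\mathrm E_g(Y\mid A\subseteq S). \tag{B.7}
$$

**Lemma 7.** *If $w_A^{(g)}(\Omega)=w_A^{(1)}(\Omega)$ for all $g$, all $A\in\mathcal S$, and all positive-definite $\Omega$, then stagewise balance holds.*

*Proof.* Fix $g$ and write $c_V=q_g(V)/q_1(V)$, so that $c_V=c_{\overline V}$. We omit braces around single visits. Call a nonempty set *irredundant* if none of its nonempty proper subsets has the same closure. Nonempty subsets of irredundant sets are irredundant. We first prove that

$$
c_V=c_v\quad\text{whenever $V$ is irredundant and }v\in V. \tag{B.8}
$$

Take $\Omega=I_T-\epsilon E$, where $E$ is the adjacency matrix of a graph on $[T]$ and $\epsilon$ is small. The Neumann series expresses $(C_A)_{uv}$ as the sum of $\epsilon^{\text{length}}$ over walks from $u$ to $v$ that stay in $A$. Hence $(M_A)_{uv}$ is the same sum over walks whose vertex set has closure $A$. Expanding $(C^{(g)})^{-1}$ gives

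$$
(b_g)_T=\frac1{q_g(T)}+O(\epsilon^2),\qquad
(b_g)_u=-\epsilon E_{uT}\frac{q_g(\{u,T\})}{q_g(u)q_g(T)}+O(\epsilon^2)\quad(u\ne T).
$$

Suppose first that $V=\{v_1,\ldots,v_r\}$ is irredundant and $v_1=T$. Let the edges of the graph form the path $v_1,\ldots,v_r$. A walk from $v_r$ has closure $\overline V$ exactly when it visits all of $V$. The unique shortest such walk has length $r-1$ and ends at $T$. Therefore

$$
(w_{\overline V}^{(g)})_{v_r}=\epsilon^{r-1}\frac{q_g(V)}{q_g(T)}+O(\epsilon^r),
$$

and equality of the weights gives $c_V=c_T$. If $V=\{T,v\}$, the walks $T,v$ and $T,v,T$ also give

$$
(w_{\overline V}^{(g)})_T=\epsilon^2\frac{q_g(V)}{q_g(T)}\left\{1-\frac{q_g(V)}{q_g(v)}\right\}+O(\epsilon^3).
$$

The first ratio is positive and common to groups $g$ and 1, so $c_{\{T,v\}}=c_v$. Applying this to the two-element subsets proves (B.8) for every irredundant set containing $T$.

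Suppose next that $V=\{v_1,\ldots,v_r\}$ is irredundant and $T\notin V$. Since $[T-1]\in\mathcal S$, we have $T\notin\overline V$. Use the path $T,v_1,\ldots,v_r$. Walks from $v_r$ with closure $\overline V$ avoid $T$ and visit all of $V$, and $(b_g)_u=O(\epsilon)$ for $u\in V$. Thus

$$
(w_{\overline V}^{(g)})_{v_r}=-\epsilon^r\frac{q_g(V)}{q_g(v_1)}\cdot\frac{q_g(\{v_1,T\})}{q_g(T)}+O(\epsilon^{r+1}).
$$

The case $V=\{v_1\}$ shows that the second ratio is common to the two groups. Hence $c_V=c_{v_1}$ in general. Since $v_1$ was arbitrary, (B.8) follows.

Now let $A,A'\in\mathcal S$ be non-nested. Choose irredundant sets $V_A$ and $V_{A'}$ with closures $A$ and $A'$. Choose an irredundant $V\subseteq V_A\cup V_{A'}$ with closure $\overline{A\cup A'}$. Since $A\not\subseteq A'$, the set $V$ contains some $v\in V_A$. By (B.8),

$$
c_{\overline{A\cup A'}}=c_V=c_v=c_{V_A}=c_A. \tag{B.9}
$$

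Let $B_1\subsetneq\cdots\subsetneq B_m=[T]$ be the nonempty patterns that are nested with every pattern. Put $B_0=\emptyset$ and $D_k=B_k\setminus B_{k-1}$. These stages do not depend on $g$, and they have the first property in the definition of balance.

If $A\in\mathcal S$ and $B_{k-1}\subsetneq A\subsetneq B_k$, then some pattern $A'$ is not nested with $A$. Necessarily $A'\subseteq B_k$. By (B.9), we can replace $A$ by a strictly larger pattern inside $B_k$ without changing $c_A$. Repeating this step gives $c_A=c_{B_k}$.

Every nonempty $D\subseteq D_k$ satisfies $B_{k-1}\subsetneq\overline D\subseteq B_k$, and hence $q_g(D)=c_{B_k}q_1(D)$. By (B.2), $\Pr_g(S\cap D_k=D)=c_{B_k}\Pr_1(S\cap D_k=D)$. This gives the second property. ∎

*Construction of the mechanism.* Suppose that balance fails. By Lemma 7, there are $g$ and $A_0$ for which $w_{A_0}^{(g)}-w_{A_0}^{(1)}$ is not identically zero. The differences sum to zero over $\mathcal S$, so we may choose $A_0$ different from the smallest pattern $A_{\min}$. The difference is rational in $\Omega$. For almost every $\Sigma_0$, therefore,

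$$
u=w_{A_0}^{(g)}(\Sigma_0)-w_{A_0}^{(1)}(\Sigma_0)\ne0.
$$

The map from masses $p(A)$ on $\mathcal S$ to inclusion probabilities $q(A)=\sum_{B\supseteq A}p(B)$ is a triangular linear bijection, and $q(A_{\min})$ is the total mass. Consequently, if $p$ is a distribution with support $\mathcal S$, every small perturbation of $q$ that fixes $q(A_{\min})$ again defines such a distribution.

Choose a distribution with support $\mathcal S$ that is close to the point mass at $[T]$, and let $q'$ be its inclusion probabilities. For each group $j$, the function $q_j/q'$ is close to $q_j$ and so defines a distribution on $\mathcal S$. Let $S''$ have this distribution in group $j$. Independently of $(G,S'')$, take $Y\sim N(0,\Sigma_0)$ and, for small $\eta>0$, define $S'\in\mathcal S$ by

$$
\Pr(A\subseteq S'\mid Y)=q'(A)\{1+\eta\,1(A=A_0)\operatorname{sign}(u^\top Y)\},\qquad A\in\mathcal S.
$$

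Let $S=S'\cap S''$, and let $X$ be standard normal and independent of everything else. Then $H_0$, (M), and (2) hold, and the pattern distributions are the prescribed ones.

The limiting covariate slope is zero. By Proposition 4 and (B.7), uniformly on compact sets of $\Omega$,

$$
\hat\mu_T^{(g)}(\Omega)-\hat\mu_T^{(1)}(\Omega)\xrightarrow{p}\eta\,\{w_{A_0}^{(g)}(\Omega)-w_{A_0}^{(1)}(\Omega)\}^\top\mathrm E\{Y\operatorname{sign}(u^\top Y)\}. \tag{B.10}
$$

At $\Omega=\Sigma_0$, the limit is $\eta\,\mathrm E|u^\top Y|>0$. It is therefore at least $\eta\kappa$ on a compact neighborhood $\mathcal N$ of $\Sigma_0$, where $\kappa>0$ and $\mathcal N$ do not depend on $\eta$.

*The estimated covariance matrix.* At $\eta=0$, the population criterion is

$$
\sum_A\Pr(S=A)\big[\log\det\Omega_A+\operatorname{tr}\{\Omega_A^{-1}(\Sigma_0)_A\}\big].
$$

Every term is minimized at $\Sigma_0$, and the complete-case term has no other minimizer. By Lemma 6, we can fix $\eta>0$ so small that all population minimizers lie in the interior of $\mathcal N$. Applying Lemma 6 again, now to empirical distributions, gives $\Pr(\hat\Sigma\in\mathcal N)\to1$ for both ML and REML. With probability tending to one, the estimated contrast thus exceeds $\eta\kappa/2$. Its model-based standard error is $O_p(n^{-1/2})$, so the Wald statistic diverges. ∎

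## Appendix C: Proof of Theorem 3

For a family $h$, put

$$
\phi_g(B)=\sum_{A\in\mathcal A,\,A\subseteq B}\frac{h_A}{q_g(A)},\qquad
Q(h)=\sum_{g=1}^2\pi_g^{-1}\sum_Bp_g(B)\,\phi_g(B)^\top\Sigma^*\phi_g(B),
$$

where $\Sigma^*$ is the limit of $\hat\Sigma$. The quadratic form (4), multiplied by $n$, converges to $Q$.

The form $Q$ is positive definite. Indeed, if $h\ne0$, choose an inclusion-minimal $A$ with $h_A\ne0$ and a group with $p_g(A)>0$. Then $\phi_g(A)=h_A/q_g(A)\ne0$. Hence $Q$ has a unique feasible minimizer $h^*$, and $\hat h\xrightarrow{p}h^*$.

**Proof of part (a).** Let $B_1\subsetneq\cdots\subsetneq B_m=[T]$ be the nonempty observed patterns. Apply (B.1) with $D_k=B_k\setminus B_{k-1}$ and $\Omega=\hat\Sigma$. Here $H_k=1(B_k\subseteq S)\Lambda_k^{-1}$, so the normal equations give $U_k^\top\hat\mu^{(g)}=U_k^\top\bar Y_{B_k}^{(g)}$. Since $\hat\Sigma^{-1}=\sum_kU_k\Lambda_k^{-1}U_k^\top$,

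$$
\hat\mu_T^{(g)}=\sum_kh_{B_k}^\top\bar Y_{B_k}^{(g)},\qquad h_{B_k}=U_k\Lambda_k^{-1}U_k^\top\hat\Sigma e_T.
$$

This family $h$ is feasible.

Consider the linear model with the sample's patterns, unknown group means, and known covariance matrix $\hat\Sigma$. In this model, every feasible $h$ defines a linear unbiased estimator of the final-visit contrast, with variance (4). By the Gauss–Markov theorem, the generalized least squares coefficients uniquely minimize the variance. They are attained by the feasible family above, so $\hat h$ defines the same estimator.

**Proof of part (b).** By Proposition 4, $\hat\Gamma(\hat\Sigma)$ has a limit $\Gamma^*$. For $A\in\mathcal A$, $H_0$ and (1) imply that the distribution of $(X,Y)$ given $A\subseteq S$ is the same in both groups. Let $\nu_A$ be the common conditional mean of $Y-\Gamma^*X$. The corresponding differences of sample means of $X$ and $Y$ are $O_p(n^{-1/2})$. Replacing $(\hat h,\hat\Gamma)$ by $(h^*,\Gamma^*)$ therefore changes $\tilde\Delta$ by $o_p(n^{-1/2})$, and

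$$
\sqrt n\,\tilde\Delta=n^{-1/2}\sum_i\psi_i+o_p(1),\qquad
\psi=\frac{(-1)^G}{\pi_G}\sum_{A\in\mathcal A,\,A\subseteq S}\frac{(h_A^*)^\top(Y-\Gamma^*X-\nu_A)}{q_G(A)}. \tag{C.1}
$$

Here $\mathrm E\psi=0$. The quantity $n\hat v$ is the sample average of $\psi_i^2$ with its finitely many coefficients replaced by consistent estimates. Hence $n\hat v\xrightarrow{p}\mathrm E\psi^2$.

For $h=h^*$ we have $\sum_Bp_2(B)\phi_2(B)=e_T$, so $\phi_2(B)\ne0$ for some $B$ with $p_2(B)>0$. On $\{G=2,S=B\}$, the function $\psi$ is affine in $(X,Y)$ with a nonzero coefficient of $Y$. The density assumption gives $\mathrm E\psi^2>0$, and the central limit theorem proves (b).

**Proof of part (c).** Write $\mu$, $\Gamma$, and $\Sigma_0$ for the parameters under $P_0$, and put $\varepsilon=Y-\mu-\Gamma X$. As in Section B.3, Lemma 6 gives $\Sigma^*=\Sigma_0$. Also $\Gamma^*=\Gamma$ and $\nu_A=\mu$. For any family $h$, define

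$$
\psi_h=(-1)^G\pi_G^{-1}\phi_G(S)^\top\varepsilon .
$$

Then $\mathrm E_{P_0}\psi_h^2=Q(h)$, $\psi=\psi_{h^*}$, and $v=Q(h^*)$.

*Size.* Along a local null sequence, $\mathrm E_{P_n'}\psi=\sum_A(h_A^*)^\top\delta_n=0$. Contiguity preserves (C.1) and the convergence of $n\hat v$. It also implies that $P_n'\to P_0$ in total variation, since otherwise the product measures would separate along a subsequence. The fourth-moment bound then gives $\mathrm E_{P_n'}\psi^2\to v$, and Lyapunov's theorem gives limiting size $\alpha$.

*Local submodels.* We use two standard facts (van der Vaart, 1998, Chapter 25). First, if $\sqrt n\{(dP_n/dP_0)^{1/2}-1\}\to s/2$ in $L^2(P_0)$, then under $P_0$

$$
\log\frac{dP_n^n}{dP_0^n}=n^{-1/2}\sum_is_i-\tfrac12\mathrm E_{P_0}s^2+o_p(1), \tag{C.2}
$$

and the product measures are mutually contiguous. Second, the same conclusions hold for the observed data, with $s$ replaced by its conditional expectation given the observed data.

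Let $\mathcal S$ be the common support, and choose vectors $a_{g,A}\in\mathbb R^T$ for $g=1,2$ and $A\in\mathcal S$. Draw $(G,X)$ as under $P_0$. Given $G=g$, draw $(S,\varepsilon')$ independently of $X$ according to

$$
\Pr\nolimits_g(A\subseteq S,\ \varepsilon'\in dz)=q_g(A)\{1+n^{-1/2}a_{g,A}^\top z\,1(\|z\|\le n^{1/4})\}\,N(0,\Sigma_0)(dz),\qquad A\in\mathcal S.
$$

The perturbations have mean zero and tend to zero uniformly. By the triangular inversion used in Section B.3, this defines a distribution for large $n$, with the original pattern probabilities. Set $Y=\mu+\Gamma X+\varepsilon'+1(G=2)\delta/\sqrt n$.

This is a local null sequence whenever

$$
a_{1,A}=a_{2,A}\ \text{ for all }A\in\mathcal A,\qquad\delta_T=0. \tag{C.3}
$$

Indeed, equality at the smallest pattern makes the distribution of $\varepsilon'$ common to the groups, and the other equalities give (1). The choice $a=0$ gives $P_{n,\delta}$.

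For these submodels, $\sqrt n\,|(dP_n/dP_0)^{1/2}-1|$ is bounded by $\kappa\exp(\kappa\|\varepsilon\|)$ for a constant $\kappa$. Dominated convergence therefore gives the required $L^2$ limit, with score

$$
s_a+1(G=2)\delta^\top\Sigma_0^{-1}\varepsilon.
$$

Here $s_a$ is linear in $\varepsilon$ for each value of $(G,S)$, and it satisfies $\mathrm E_g\{1(A\subseteq S)s_a\mid\varepsilon\}=q_g(A)a_{g,A}^\top\varepsilon$ under $P_0$. Denote the observed-data score by $s(a,\delta)$. It is linear in $(a,\delta)$.

*Projection of the score.* Let $\mathcal H\subset L^2(P_0)$ be the finite-dimensional space of functions that are linear in $\varepsilon_S$, with coefficients depending on $(G,S)$. Normality gives $s(a,\delta)\in\mathcal H$. By triangular inversion, every $f\in\mathcal H$ has a unique representation

$$
f=\sum_{A\in\mathcal S,\,A\subseteq S}\frac{k_{G,A}^\top\varepsilon}{\pi_Gq_G(A)},
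$$

where $k_{g,A}$ vanishes outside $A$. Since $f$ is a function of the observed data, its inner product with $s(a,\delta)$ equals its inner product with the full-data score. Thus

$$
\langle f,s(a,\delta)\rangle=\sum_{g,A}k_{g,A}^\top\Sigma_0a_{g,A}+\sum_Ak_{2,A}^\top\delta. \tag{C.4}
$$

Let $\mathcal H_0$ be the linear space of scores satisfying (C.3). By (C.4), $f$ is orthogonal to $\mathcal H_0$ exactly when $k_{g,A}=0$ for $A\notin\mathcal A$, $k_{1,A}=-k_{2,A}$ for $A\in\mathcal A$, and $\sum_Ak_{2,A}$ is a multiple of $e_T$. The orthogonal complement of $\mathcal H_0$ in $\mathcal H$ therefore consists of the functions $\psi_h$ with $\sum_Ah_A=\lambda e_T$ for some $\lambda\in\mathbb R$.

For such a function, (C.4) gives $\langle\psi_h,s(0,\delta)\rangle=\lambda\delta_T$. The components of $h-\lambda h^*$ sum to zero, so the first-order condition for $h^*$ gives $\langle\psi_h,\psi\rangle=\lambda v$. It follows that

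$$
s(0,\delta)-\delta_T\psi/v\in\mathcal H_0 .
$$

*Power.* Let $P_n'$ be a local null sequence with this score, and put $\tau=\delta_T/\sqrt v>0$. By (C.2) and Le Cam's third lemma, the observed-data log-likelihood ratio of $P_{n,\delta}^n$ to $(P_n')^n$ converges to $N(-\tau^2/2,\tau^2)$ under $P_n'$ and to $N(\tau^2/2,\tau^2)$ under $P_{n,\delta}$. The Neyman–Pearson lemma bounds the limiting power of any test with limiting size at most $\alpha$ by $\Phi(\tau-z_{1-\alpha})$.

Finally, $\langle\psi,s(0,\delta)\rangle=\delta_T$ for every $\delta$. By (C.1) and Le Cam's third lemma, $\tilde\Delta/\sqrt{\hat v}\xrightarrow{d}N(\delta_T/\sqrt v,1)$ under $P_{n,\delta}$. The modified test therefore has the stated power and attains the bound.

**Proof of part (d).** The construction leading to (B.10) needs only $u\ne0$ and does not use $[T-1]\in\mathcal S$. If $w_A^{(2)}(\Sigma_0)\ne w_A^{(1)}(\Sigma_0)$ for some $A$, it would produce a nonzero limiting contrast at $\Omega=\Sigma_0$. Under balance, this contradicts Theorems 1(a) and 2(a).

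Hence $h_A=w_A^{(1)}(\Sigma_0)=w_A^{(2)}(\Sigma_0)$ defines a feasible family, with $\phi_g(B)=C_Bb_g$. Since $C_B\Sigma_0C_B=C_B$,

$$
Q(h)=\sum_{g=1}^2\pi_g^{-1}e_T^\top(C^{(g)})^{-1}e_T,
$$

which is the asymptotic variance of the MMRM contrast found in Section B.2. By the Gauss–Markov bound used in part (a), no feasible family has a smaller limiting variance. Thus $v=Q(h)$. ∎
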